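# Variational bagging in growing dimension: a sharp Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational bagging averages mean-field variational posteriors over bootstrap samples. Fan, Ohn, Dunson and Lin gave a Bernstein–von Mises (BvM) theorem for this average, with weak convergence in fixed dimension. We study smooth log-concave regression models with $d$ parameters and $n$ observations, allowing misspecification and Gaussian latent variables. We show that the expected squared Hellinger distance between the bagged variational posterior and a Gaussian law with a plug-in covariance is $O(d/n+d^3/n^2)$. The whole $d$-dimensional posterior is therefore asymptotically normal when $d=o(n^{2/3})$. Neither term can be improved, whichever data-dependent Gaussian law is used. The limit with population covariance holds when $d=o(n^{1/2})$, and this threshold is also sharp. Finally, we determine how many bootstrap samples are needed for the approximation to hold for a given marginal.

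## 1. Introduction

Mean-field variational Bayes replaces a posterior by a product distribution. This makes computation feasible when there are many parameters, but the resulting credible sets ignore dependence and are often too small. Misspecification of the likelihood distorts them further. Bagging, introduced for posteriors in [4, 11], addresses both problems by averaging over bootstrap samples.

Fan, Ohn, Dunson and Lin [8] applied bagging to mean-field posteriors. Their main theorem states that the bagged variational posterior converges weakly to a Gaussian law whose covariance is a diagonal matrix plus the sandwich matrix. The dimension is fixed, no rate is given, and the proof averages over all bootstrap samples. The BvM theorems for BayesBag [11] and for bagged martingale posteriors [21] are also weak limits in fixed dimension. It remains to determine what happens when the number of parameters is large, which is the usual reason for choosing a mean-field family.

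Results for related objects suggest a barrier at $d\approx n^{1/2}$. Katsevich [12] proves normality in total variation of the ordinary posterior in generalized linear models under $d^2=o(n)$. For estimators in such models, Choudhury and Das [5] obtain Gaussian and bootstrap approximations when $d=o(n^{2/5})$ over convex sets and $d=o(n^{1/2})$ over balls. For a random $d$-dimensional projection of $n$ independent variables, the entropic central limit theorem of [3] gives an error of order $d^2/n$. Conditions close to $d^{3/2}=o(n)$ are classical for a single linear contrast of an M-estimator [16, 17], but those results do not concern the joint law.

We show that the joint law of the bagged variational posterior stays Gaussian well beyond $n^{1/2}$, and we locate the point at which it ceases to be. Our results are the following.

1. The expected squared Hellinger distance to a Gaussian law with plug-in covariance is at most $C(d/n+d^3/n^2)$, with no logarithmic factor (Theorem 3.1). For a limit of the form in [8], the bound is $Cd^2/n$ (Corollary 3.2).
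2. Both terms of the first bound are attained in linear regression, even by the closest Gaussian law. The thresholds $n^{2/3}$ and $n^{1/2}$ are both sharp (Theorem 3.3).
3. With $B$ bootstrap samples, an $r$-dimensional marginal has a sharp transition when $\log B$ crosses an explicit log-determinant (Theorem 3.4).

To our knowledge, these are the first BvM results for a bagged posterior with rates or with growing dimension. They require more regularity than [8]: we assume a smooth convex loss and a Gaussian prior. Nonsmooth and nonconvex models, such as finite mixtures, are not covered.

Section 2 gives the setting and reviews earlier work. Section 3 states the results and gives examples. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Model setup and notation

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from $P_0$. Each $X_i=(x_i,y_i)$ consists of a response $y_i$ and a design matrix $x_i\in\mathbb R^{d\times k}$ with columns $x_i^1,\dots,x_i^k$. The working model and prior are
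$$p(y\mid x,\theta)=\exp\{-f(x^\top\theta,y)\},\qquad \theta\sim N(0,\Lambda^{-1}).$$
The integer $k$ is fixed, while $d$ and $P_0$ may depend on $n$. Ordinary regression has $k=1$. An i.i.d. parametric model of fixed dimension has $k=d$ and $x=I_d$. The model need not contain $P_0$.

Derivatives of $f$ are taken in its first argument. The pseudo-true parameter $\theta_0$ solves $E[x\varepsilon]=0$, where $\varepsilon=\nabla f(x^\top\theta_0,y)$. Put
$$V=E[x\,\nabla^2f(x^\top\theta_0,y)\,x^\top],\qquad D=E[x\varepsilon\varepsilon^\top x^\top],\qquad \Sigma^{ab}=E[x^a(x^b)^\top].$$

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_4$ for the Schatten 4-norm. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The diagonal part of $A$ is $\operatorname{diag}(A)$. The Hellinger distance is given by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}^2\le H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$.

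### 2.2. Variational Bayes and its asymptotics

The variational posterior minimizes $\mathrm{KL}(q,\text{posterior})$ over a mean-field family. We treat two settings.

* **(I) No latent variables.** The family consists of all products $\prod_jq_j(\theta_j)$.
* **(II) Gaussian latent variables.** The model is the marginal of $z_i\sim N(x_i^\top\theta,I_k)$ and $y_i\sim p(\cdot\mid z_i)$. The family consists of all products $\prod_jq_j(\theta_j)\prod_iq_{z_i}(z_i)$, and we keep the $\theta$-marginal.

Let $V_c=V$ in setting (I) and $V_c=E[xx^\top]$ in setting (II), and put
$$\Gamma=\operatorname{diag}(V_c)^{-1}.$$
BvM theorems for a single mean-field posterior were obtained in fixed dimension in [10, 20, 24], and quantitative versions allowing larger dimension in [18, 23]. Han and Yang [10] showed that with latent variables the limiting precision is the diagonal of the complete-data information, which here is $V_c$.

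### 2.3. Asymptotics of bagged posteriors

Draw $J_1,\dots,J_M$ independently and uniformly from $\{1,\dots,n\}$, and let $K_i$ count the occurrences of $i$. Let $q_K$ be the variational posterior of $\theta$ given $X_{J_1},\dots,X_{J_M}$. With $E^*=E[\,\cdot\mid X]$, the bagged variational posterior and its Monte Carlo version are
$$Q^{\rm bvB}=E^*q_K,\qquad Q_B^{\rm bvB}=\frac1B\sum_{l=1}^Bq_{K^l},$$
where $K^1,\dots,K^B$ are independent copies of $K$.

Let $\Delta_n=-n^{-1/2}V^{-1}\sum_ix_i\varepsilon_i$. In setting (I), with $d$ fixed and $M/n\to c$, the conclusion of [8, Theorem 3.1] for $\vartheta\sim Q^{\rm bvB}$ is
$$\sqrt n(\vartheta-\theta_0)-\Delta_n\ \big|\ X\ \xrightarrow{d}\ N\big(0,\ c^{-1}\{\operatorname{diag}(V)^{-1}+V^{-1}DV^{-1}\}\big).\tag{1}$$

## 3. The bagged variational posterior in growing dimension

### 3.1. Gaussian approximation

**Assumption 3.1.** There is a constant $L\ge1$ for which the following hold.

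1. **(Loss)** For every $y$, the function $f(\cdot,y)$ is convex and $C^4$, and its derivatives of orders 2, 3 and 4 are bounded by $L$.
2. **(Pseudo-true parameter)** $\theta_0$ exists, $|\theta_0|\le L\sqrt d$, $\|\,|\varepsilon|\,\|_{\psi_1}\le L$ and $V\succeq I/L$.
3. **(Design)** For all $a,b\le k$, vectors $u$ and matrices $A$,
$$\|u^\top x^a\|_{\psi_2}\le L|u|,\qquad \|\langle A,\,x^a(x^b)^\top-\Sigma^{ab}\rangle\|_{\psi_1}\le L|A|.$$
4. **(Prior)** $I/L\preceq\Lambda\preceq LI$.
5. **(Bootstrap sample size)** $1/L\le M/n\le L$.

Let $\bar\theta$ be the mean of $Q^{\rm bvB}$. Let $\hat\theta$ be the mode of the posterior of $\theta$ given $X$. Define $\hat V,\hat D,\hat\Gamma$ by replacing $P_0$ with the empirical distribution and $\theta_0$ with $\hat\theta$. Put
$$\hat\Omega=\hat\Gamma+\hat V^{-1}\hat D\hat V^{-1}.$$
If $\hat V$ is singular, set $\hat\Omega=\hat\Gamma=I$.

**Theorem 3.1 (BvM theorem in growing dimension).** *Under Assumption 3.1, in either setting, there is a constant $C=C(k,L)$ such that for all $n$ and $d$,*
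$$E\,H^2\big(Q^{\rm bvB},\,N(\bar\theta,\hat\Omega/M)\big)\le C\Big(\frac dn+\frac{d^3}{n^2}\Big).$$

**Remark 1.** Linearizing the bootstrap estimator leaves a remainder of order $d/\sqrt n$ on the $\sqrt n$ scale, so it does not prove the theorem when $d\gg\sqrt n$. We work instead with the score of the bagged density. A leave-one-out identity reduces the problem to the fluctuation of a random matrix, whose squared Euclidean norm is again of order $d^2/n$. However, only its conditional expectation given one noisy posterior draw enters the score. Such a draw carries little information about any one bootstrap count, and this lowers the order to $d/n+d^3/n^2$ (Lemma A.5).

**Corollary 3.2 (Population form).** *Under Assumption 3.1, for $\vartheta\sim Q^{\rm bvB}$,*
$$E\,H^2\Big(\mathcal L\big(\sqrt n(\vartheta-\theta_0)-\Delta_n\mid X\big),\ N\big(0,\tfrac nM\{\Gamma+V^{-1}DV^{-1}\}\big)\Big)\le C\,\frac{d^2}{n}.\tag{2}$$

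In setting (I), this strengthens (1) to convergence in total variation at rate $d/\sqrt n$.

**Remark 2.** In setting (II), the variational likelihood of [8] equals the marginal likelihood, so their formula again has $\operatorname{diag}(V)^{-1}$ as its first term. That term must be replaced by $\Gamma$, in agreement with [10]. For example, if $d=k=1$, $x=1$ and $y\mid z\sim N(z,1)$, then $V^{-1}=2$ and $\Gamma=1$.

### 3.2. Sharpness

Consider setting (I) with $k=1$, working model $y\mid x\sim N(x^\top\theta,1)$, $\Lambda=I$, $M=n$ and $x\sim N(0,I_d)$. We use two laws for the response.

* Under $P^{(1)}$, $y\sim N(0,1)$ is independent of $x$. The model is then correctly specified.
* Under $P^{(2)}$, $y$ is the sign of the first coordinate of $x$, multiplied by an independent centred standard exponential variable.

Both satisfy Assumption 3.1 with $\theta_0=0$ and an absolute constant $L$.

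**Theorem 3.3 (Lower bounds).** *There are absolute constants $c,C_0>0$ such that the following hold for large $n$. The infima are over all Gaussian laws $\gamma$ on $\mathbb R^d$.*

1. *Under $P^{(1)}$, if $d\le n/\log^{C_0}n$, then $E\inf_\gamma H^2(Q^{\rm bvB},\gamma)\ge c\min(1,d^3/n^2)$.*
2. *Under $P^{(2)}$, if $d\le\sqrt n$, then $E\inf_\gamma H^2(Q^{\rm bvB},\gamma)\ge c\,d/n$.*
3. *Under $P^{(1)}$, if $\liminf d^2/n>0$ and $d^3/n^2\to0$, then the left side of (2) is bounded away from zero.*

The two terms in Theorem 3.1 are equal at $d=\sqrt n$. Hence, for all $d\le n/\log^{C_0}n$, the worst-case error of the best Gaussian approximation has the exact order $\min(1,\,d/n+d^3/n^2)$.

### 3.3. Number of bootstrap samples

Let $A$ be a deterministic $r\times d$ matrix of rank $r$. Let $\mathcal T_B$ be the total variation distance between the laws of $A\theta$ under $Q^{\rm bvB}_B$ and under $N(\bar\theta,\hat\Omega/M)$. Put
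$$\mathcal I=\frac12\log\frac{\det(A\hat\Omega A^\top)}{\det(A\hat\Gamma A^\top)}.$$

**Theorem 3.4 (Threshold for $B$).** *Let Assumption 3.1 hold with fixed $k$ and $L$, and let $d^3/n^2\to0$. Allow $A$, $r$ and $B$ to depend on $n$. If $(\log B-\mathcal I)/\sqrt r\to+\infty$ in probability, then $E\mathcal T_B\to0$. If it tends to $-\infty$ in probability, then $E\mathcal T_B\to1$.*

With probability tending to one, $\mathcal I\le Cr$, and $\mathcal I\asymp r$ if $D\succeq I/L$. Thus any $B\to\infty$ suffices for a fixed number of contrasts. When $D\succeq I/L$, the full joint law requires $B$ exponential in $d$.

### 3.4. Illustrating examples

By the Hanson–Wright inequality, the design condition holds for $x=\mu+A\varsigma$ when $|\mu|$ and $\|A\|$ are bounded and $\varsigma$ has independent, centred, uniformly sub-Gaussian coordinates. This allows an intercept and correlated or discrete covariates. Take such a design, with $E[xx^\top]\succeq cI$ and $|\theta_0|$ bounded.

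#### 3.4.1. Linear and logistic regression

Linear regression satisfies conditions 1 and 2 whenever the residual $y-x^\top\theta_0$ is sub-exponential. The regression function may be nonlinear and the errors heteroscedastic.

Logistic regression satisfies them without further conditions on the law of $y$ given $x$. The derivatives of $f$ are bounded. Moreover, $f''$ is bounded below on compact sets and $x^\top\theta_0$ is sub-Gaussian, which gives the lower bound on $V$.

#### 3.4.2. Probit regression with data augmentation

In setting (II), condition 1 holds whenever $p(y\mid z)$ is log-concave in $z$. Convexity follows from Prékopa's theorem. The Hessian of $f$ is $I-\operatorname{Cov}(z\mid y)$, and the higher derivatives are, up to sign, cumulants of the same conditional law. That law is 1-strongly log-concave, so these cumulants are bounded. For probit regression, $|\nabla f(t,y)|\le C(1+|t|)$, and condition 2 follows as in the logistic case.

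## Appendix A. Proofs

We use several ideas from earlier work. Expressing the relative score of a Gaussian-smoothed law through a Stein identity is due to Ledoux, Nourdin and Peccati [15]. Bonis [2] handles discrete increments by a Hermite expansion. Leave-one-out analysis of M-estimators is used, for example, in [7]. The Gaussian-smoothed loss is the objective of Gaussian variational inference [13]. The transport argument for a single mean-field posterior follows [14, 18], and the proof of Theorem 3.4 uses soft covering [6, 9].

### A.1. Proof of Theorem 3.1

Since $H^2\le2$, we may assume that $n$ is large and $d\le n^{2/3}$. Put
$$\rho=\sqrt{d/n}\le n^{-1/6},\qquad \eta^2=\rho^2+d\rho^4=(1+d^2/n)\rho^2,$$
and note that $n\rho^6=d\rho^4$. We must prove the bound $C\eta^2$. Constants $c,C$ depend only on $k$ and $L$. The eigenvalues of $\Gamma$ lie in $[c,C]$. Standard basis vectors are denoted by $e_i$.

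Call an event *negligible* if its probability is $O(n^{-s})$ for every $s$. Call a random quantity *tame* if its $L^p$ norm is at most $C_pn^C$ for every $p$. A tame quantity restricted to a negligible event has all moments $O(n^{-s})$ for every $s$.

#### Notation and preliminary estimates

Let $Z\sim N(0,\Gamma)$ be independent of the data and the resampling. Write $t_i=x_i^\top\theta_0$ and $f_i=f(\cdot,y_i)$. Define
$$\bar f_i(t)=E_Zf_i(t+M^{-1/2}x_i^\top Z)\ \text{ in setting (I)},\qquad \bar f_i=f_i\ \text{ in setting (II)}.$$
The function $\bar f_i$ depends only on $X_i$ and satisfies condition 1. Taylor's formula gives
$$\sup_t|\nabla^j\bar f_i(t)-\nabla^jf_i(t)|\le C|x_i|^2/n,\qquad j=1,2.\tag{3}$$

For a count vector $\kappa$ with total at most $M$, let $m(\kappa)$ minimize
$$U_\kappa(\theta)=\sum_i\kappa_i\bar f_i(x_i^\top\theta)+\tfrac12\theta^\top\Lambda\theta.$$
Since $|m(\kappa)-\theta_0|\le L|\nabla U_\kappa(\theta_0)|$, the quantity $\max_\kappa|m(\kappa)|$ is tame. Put
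$$m=m(K),\qquad\delta=m-\theta_0,\qquad F=F(K)=\sqrt M\,\delta,\qquad s_i=\nabla\bar f_i(x_i^\top m),$$
$$W=M^{-1}\nabla^2U_K(m),\qquad g(\theta)=n^{-1}\sum_ix_i\nabla\bar f_i(x_i^\top\theta).$$

Below, $\psi$ stands for either $\nabla^2f$ or $\nabla f\nabla f^\top$, with entries $\psi^{ab}$, and $\psi_i=\psi(\cdot,y_i)$. The weights $(\nu_i)$ stand for either $(1/n)$ or $(K_i/M)$. The matrices $\sum_i\nu_ix_i\psi_i(t_i)x_i^\top$ are denoted by $V_n,D_n$ for the first choice of weights, and by $V^*,D^*$ for the second.

Let $\varphi$ take values in a Euclidean space. The Marcinkiewicz–Zygmund inequality, applied first given $X$ and then to $X$, gives
$$\Big\|\sum_i\nu_i\varphi(X_i)-E\varphi(X_1)\Big\|_{L^4}\le Cn^{-1/2}\|\varphi(X_1)\|_{L^4}.\tag{4}$$
For vectors $u_i$ and tensors $z_i$, the inequality $|AB|\le\|A\|\,|B|$ gives
$$\Big|\sum_iu_i\otimes z_i\Big|^2\le\Big\|\sum_iu_iu_i^\top\Big\|\sum_i|z_i|^2.\tag{5}$$

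Let $\mathcal V$ be the set of the $2k^2$ deterministic vectors $E[x\nabla\psi^{ab}(x^\top\theta_0,y)]$. Each has norm at most $C$, by Cauchy–Schwarz. The variables
$$w_i=1+K_i+|\varepsilon_i|+|x_i|/\sqrt d+\sum_{v\in\mathcal V}|x_i^\top V^{-1}v|$$
are uniformly sub-exponential. We write $\omega_i$ for $Cw_i^p$, where $C$ and $p$ may change from line to line. Only finitely many exponents occur.

**Lemma A.1.** *There is an event $G$, determined by $(X,K)$ and with negligible complement, on which the following hold.*

*(a) $\max_iw_i\le\log^2n$, $\sum_i\omega_i\le Cn$ and $\|\sum_i\omega_ix_ix_i^\top\|\le Cn$. In particular, $|\sum_i\nu_ix_iz_i|^2\le Cn^{-1}\sum_i|z_i|^2$ for all $z_i\in\mathbb R^k$.*

*(b) Each of $\|V_n-V\|$, $\|V^*-V\|$, $\|D_n-D\|$ and $|\sum_i\nu_ix_i\varepsilon_i|$ is at most $\rho\log^Cn$.*

*(c) Put $\Pi_i^{ab}=x_i^a(x_i^b)^\top-\Sigma^{ab}$. For all real $c_i$ and all matrices $A$,*
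$$\Big|\sum_ic_i\Pi_i^{ab}\Big|^2\le C(n+d^2)\sum_ic_i^2,\qquad\sum_i\langle A,\Pi_i^{ab}\rangle^2\le C(n+d^2)|A|^2.$$

*(d) Let $\kappa$ be $K$, or $K$ with one coordinate reduced. The maps $M^{-1}\nabla^2U_\kappa$ and $\nabla g$ are bounded by $C$ and are $\log^Cn$-Lipschitz in operator norm. On the ball $\mathcal B=\{|\theta-\theta_0|\le n^{-1/10}\}$ they are $\succeq I/(2L)$. The same holds with $f_i$ in place of $\bar f_i$.*

*(e) For these $\kappa$, $|m(\kappa)-\theta_0|\le\rho\log^Cn$. Also $\max_i|x_i^\top\delta|\le1$.*

*Proof.* The law of $K$ is that of independent Poisson$(M/n)$ variables conditioned on having sum $M$, an event of probability at least $c/\sqrt M$. It therefore suffices to prove (a) and (b) for independent Poisson counts. Truncate at $w_i\le\log^2n$. This changes the sums only on a negligible event, and changes their means by $O(n^{-s})$ for every $s$. Each unnormalized summand then has norm at most $d\log^Cn$ and matrix variance at most $Cd$. By the matrix Bernstein inequality [19], the sums deviate from their means by at most $\sqrt{nd}\log^Cn$ outside a negligible event. This proves (a) and (b).

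For (c) we use the following case of [1, Theorem 1]. Let $Y_1,\dots,Y_N$ be independent vectors in $\mathbb R^N$, and let $R\ge1$. Suppose that $\|u^\top Y_i\|_{\psi_1}\le R|u|$ for all $u$, and that $P(\max_i|Y_i|>R\sqrt N)\le e^{-\sqrt N}$. Then $\|\sum_iY_iY_i^\top\|\le CR^2N$ with probability at least $1-2e^{-c\sqrt N}$.

Take $N=\max(n,d^2)$, regard the $\Pi_i^{ab}$ as vectors in $\mathbb R^N$, and add independent copies if $N>n$. The first hypothesis is condition 3. The second follows from $|\Pi_i^{ab}|\le|x_i|^2+C\sqrt d$ and the sub-Gaussian bound $P(|x|^2>C(d+s))\le e^{-s}$. This proves the second inequality in (c), and the first is its dual.

For (d), fix a unit vector $u$ and put $\alpha_i=|x_i^\top u|$. Then
$$\Big(\sum_i\alpha_i^3\Big)^{1/3}\le n^{1/3}\log n+\Big(\sum_i\alpha_i^21\{\alpha_i>\log n\}\Big)^{1/2}.$$
Sub-Gaussianity gives $E\exp(c\sum_i\alpha_i^21\{\alpha_i>\log n\})\le(1+1/n)^n\le e$. By a union bound, outside a negligible event the last sum in the display is at most $C(d+\log^2n)\le Cn^{2/3}$ on a $1/2$-net of size $5^d$. The left side is a seminorm in $u$, so
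$$\sup_{|u|=1}\sum_i|x_i^\top u|^3\le Cn\log^3n.$$
Hölder's inequality and (a) now give the Lipschitz bound, and (a) gives the upper bound. Reducing $K_i$ changes the normalized Hessian by at most $\omega_i\rho^2=o(1)$. The lower bound then follows from (b), (3) and the Lipschitz bound.

For (e), part (a) and (3) give
$$\Big|M^{-1}\nabla U_K(\theta_0)-M^{-1}\sum_iK_ix_i\varepsilon_i\Big|\le C\rho^2.\tag{6}$$
Reducing $K_i$ changes this gradient by at most $\omega_i\sqrt d/n$. Convexity, (b) and (d) give the first claim.

The vector $m^{(i)}=m(K-K_ie_i)$ is independent of $X_i$. Hence, outside a negligible event, $|x_i^\top(m^{(i)}-\theta_0)|\le|m^{(i)}-\theta_0|\log n$ for all $i$. By (d),
$$|m-m^{(i)}|\le CM^{-1}K_i\,|x_i\nabla\bar f_i(x_i^\top m^{(i)})|\le\omega_i\sqrt d/n.$$
Therefore $|x_i^\top\delta|\le\rho\log^Cn\le1$. ∎

Let $G_0\supset G$ be the event $\{P(G\mid X)>0\}$. It is determined by $X$. On $G_0$, all statements of Lemma A.1 that involve only $X$ hold, including (a) with $K_i$ deleted from $w_i$.

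We write $R=O_2(a)$ if $E[|R|^21_G]\le Ca^2$. If $R$ is tame and $a\ge n^{-1}$, the indicator can be dropped, and then also $E^*R=O_2(a)$.

**Lemma A.2.**

*(i) $E[|\delta|^41_G]\le C\rho^4$.*

*(ii) The matrices $W-V^*$, $\nabla g(m)-V_n$ and $M^{-1}\sum_iK_ix_is_is_i^\top x_i^\top-D^*$ are $O_2(\eta)$.*

*(iii) $E[(\|V^*-V_n\|_4^4+\|D^*-D_n\|_4^4)1_G]\le C\eta^2$.*

*Proof.* (i) On $G$ we have $|\delta|\le CM^{-1}|\nabla U_K(\theta_0)|$. Apply (6) and (4).

(ii) Let $v\in\mathcal V$ and $u=V^{-1}v$. Expanding $u^\top\nabla U_K(m)=0$ around $\theta_0$ gives
$$|v^\top\delta|\le\Big|M^{-1}\sum_iK_iu^\top x_i\varepsilon_i\Big|+|(V^*-V)u|\,|\delta|+n^{-1}\sum_i\omega_i(|x_i^\top\delta|^2+\rho^2)+C|m|/n.$$
By (4), the first term has $L^4$ norm at most $Cn^{-1/2}$, and $(V^*-V)u$ has $L^4$ norm at most $C\rho$. With (a) and (i), this gives
$$v^\top\delta=O_2(n^{-1/2}+\rho^2)=O_2(\eta/\sqrt d).\tag{7}$$

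In each matrix of (ii), replacing $\bar f_i$ by $f_i$ and dropping $\Lambda/M$ costs at most $C\rho^2$ in operator norm. This is at most $C\eta$ in Euclidean norm. It remains to bound, for each $a,b$,
$$\sum_i\nu_ic_i\Pi_i^{ab}+\Big(\sum_i\nu_ic_i\Big)\Sigma^{ab},\qquad c_i=\psi_i^{ab}(x_i^\top m)-\psi_i^{ab}(t_i).$$
By (e), $|c_i|\le\omega_i|x_i^\top\delta|$. By (c) and (a), the first sum has squared norm at most $C(1+d^2/n)|\delta|^2$. It is therefore $O_2(\eta)$.

For the second term, let $v=E[x\nabla\psi^{ab}(x^\top\theta_0,y)]$. Taylor's formula gives
$$\Big|\sum_i\nu_ic_i\Big|\le|v^\top\delta|+\Big|\sum_i\nu_ix_i\nabla\psi_i^{ab}(t_i)-v\Big|\,|\delta|+C|\delta|^2.$$
This is $O_2(\eta/\sqrt d)$ by (7), (4) and (i). Since $|\Sigma^{ab}|\le C\sqrt d$, (ii) follows.

(iii) For i.i.d. centred symmetric matrices $A_j$, expanding the fourth power and using $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ gives
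$$E\operatorname{tr}\Big(\sum_{j\le M}A_j\Big)^4\le M\,E\operatorname{tr}A_1^4+3M^2\operatorname{tr}\{(EA_1^2)^2\}.$$
Apply this given $X$ to the centred versions of $x_{J_j}\psi_{J_j}(t_{J_j})x_{J_j}^\top$. On $G_0$, part (a) gives $\|E^*A_1^2\|\le Cd$ and $E^*\operatorname{tr}A_1^4\le Cd^4$. After division by $M^4$, the bound is $C(d^4/n^3+d^3/n^2)\le C\eta^2$. ∎

#### Leave-one-out estimates

For $i$ with $K_i\ge1$, put $m_{-i}=m(K-e_i)$ and
$$\xi_i=\sqrt M(m-m_{-i}),\qquad u_i=-M^{-1/2}\{x_i\nabla\bar f_i(x_i^\top m_{-i})-g(m_{-i})\}.$$
Sums involving these quantities run over such $i$. Both quantities are tame. For each $j$, the vector $m_{-J_j}$ does not depend on $J_j$. By the definition of $g$,
$$E[u_{J_j}\mid X,(J_l)_{l\ne j}]=0.\tag{8}$$

**Lemma A.3.** *On $G$, we have $|\xi_i|+|u_i|\le\omega_i\rho$ and*
$$\xi_i=-M^{-1/2}W^{-1}x_is_i+r_i,\qquad|r_i|\le\omega_i\eta/\sqrt n,\qquad\Big\|\sum_i\omega_i(\xi_i\xi_i^\top+u_iu_i^\top)\Big\|\le C.\tag{9}$$
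*Moreover, with $\Xi=(D^*-D_n)-D_nV_n^{-1}(V^*-V_n)$,*
$$\tau:=\sum_iK_iu_i\xi_i^\top=D_nV_n^{-1}+\Xi V_n^{-1}+O_2(\eta).\tag{10}$$

*Proof.* We have $|s_i|\le\omega_i$, $\nabla U_{K-e_i}(m)=-x_is_i$ and $\nabla U_{K-e_i}(m_{-i})=0$. Hence
$$\xi_i=-M^{-1/2}W_i^{-1}x_is_i,\tag{11}$$
where $W_i$ is the average of $M^{-1}\nabla^2U_{K-e_i}$ over the segment from $m_{-i}$ to $m$. By (d) and (e), $|\xi_i|\le\omega_i\rho$ and
$$\|W_i-W\|\le\omega_i\rho^2+n^{-1/2}|\xi_i|\log^Cn\le\omega_i\eta/\sqrt d.\tag{12}$$
This gives the bound on $r_i$.

Next write $u_i=-M^{-1/2}x_is_i+r_i'$. Since $\nabla\bar f_i$ and $g$ are $C$-Lipschitz,
$$|r_i'|\le Cn^{-1}(1+|x_i|^2)|\xi_i|+Cn^{-1/2}|g(m)|\le\omega_in^{-1/2}(\eta+|g(m)|).$$
Here $|g(m)|\le|g(\theta_0)|+C|\delta|$, which is at most 1 on $G$ and is $O_2(\rho)$. The bound on $|u_i|$ and the last bound in (9) follow, using (a).

By (5), removing $r_i$ and $r_i'$ from $\tau$ changes it by at most $C\{\sum_i(|r_i|^2+|r'_i|^2)\}^{1/2}=O_2(\eta)$. Lemma A.2(ii) then gives $\tau=D^*(V^*)^{-1}+O_2(\eta)$. Finally,
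$$D^*(V^*)^{-1}-D_nV_n^{-1}=\Xi(V^*)^{-1}=\Xi V_n^{-1}-\Xi V_n^{-1}(V^*-V_n)(V^*)^{-1}.$$
The last term has norm at most $C\|\Xi\|_4\|V^*-V_n\|_4$. This is $O_2(\eta)$ by Lemma A.2(iii). ∎

**Lemma A.4.** $\sum_iK_iu_i=V_n(F-E^*F)+O_2(\eta)$.

*Proof.* The equation for $m$ is $\sum_iK_ix_is_i=-\Lambda m$. Therefore
$$\sum_iK_iu_i=\beta+\sqrt M\,g(m)+M^{-1/2}\Lambda m+M^{-1/2}\sum_iK_i\{g(m_{-i})-g(m)\},$$
where $\beta=M^{-1/2}\sum_iK_ix_i\{s_i-\nabla\bar f_i(x_i^\top m_{-i})\}$. On $G$, the last two terms have norm at most $C\rho$. We show that $\beta$ and the nonlinear part of $\sqrt Mg(m)$ are nearly constant given $X$.

By (11),
$$s_i-\nabla\bar f_i(x_i^\top m_{-i})=-M^{-1}Q_ix_i^\top W_i^{-1}x_is_i,$$
where $Q_i$ is an average of $\nabla^2\bar f_i$ between $x_i^\top m_{-i}$ and $x_i^\top m$. These two points are within $\omega_i\rho^2$ of each other, so
$$|Q_i-\nabla^2f_i(t_i)|+|s_i-\varepsilon_i|\le C|x_i^\top\delta|+\omega_i\rho^2.$$
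Put $\lambda_i=-M^{-1}\nabla^2f_i(t_i)x_i^\top V^{-1}x_i\varepsilon_i$ and $\beta_0=M^{-1/2}\sum_iK_ix_i\lambda_i$. Using (12),
$$|s_i-\nabla\bar f_i(x_i^\top m_{-i})-\lambda_i|\le\omega_i\Big\{\rho^2|x_i^\top\delta|+\rho^4+\frac{\sqrt d}{n}\,\eta+\frac{\sqrt d}{n}\,|(W^{-1}-V^{-1})x_i|\Big\}.$$
By (a),
$$|\beta-\beta_0|^2\le C\{n\rho^4|\delta|^2+n\rho^8+\rho^2\eta^2+\rho^2|W-V|^2\}.$$
By (4) and Lemma A.2(ii), $W-V=O_2(d/\sqrt n+\eta)$. Hence $\beta-\beta_0=O_2(\eta)$. Given $X$, the vector $\beta_0$ is a normalized i.i.d. sum, so
$$E|\beta_0-E^*\beta_0|^2\le E|x_1\lambda_1|^2\le Cd\rho^4\le C\eta^2.$$

Now put $R(\theta)=\sqrt M\{g(\theta)-g(\theta_0)-V_n(\theta-\theta_0)\}$. The Efron–Stein inequality for $J_1,\dots,J_M$ gives
$$E|R(m)-E^*R(m)|^2\le E\sum_iK_i|R(m)-R(m_{-i})|^2.$$
On $G$, part (d) gives
$$|R(m)-R(m_{-i})-(\nabla g(m)-V_n)\xi_i|\le n^{-1/2}|\xi_i|^2\log^Cn.$$
By (9), the Efron–Stein sum is then at most $C|\nabla g(m)-V_n|^2+\rho^4\log^Cn$ on $G$. It is tame, so by Lemma A.2(ii) its expectation is at most $C\eta^2$.

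We have shown that
$$\sum_iK_iu_i=V_nF+c_n+O_2(\eta),\qquad c_n=\sqrt Mg(\theta_0)+E^*\beta_0+E^*R(m).$$
All terms are tame. By (8), the left side has conditional mean zero, so
$$V_nE^*F+c_n=O_2(\eta).\tag{13}$$
The lemma follows. ∎

#### The effect of conditioning on a noisy draw

Write $Z=Z_1+Z_2$ with independent $N(0,\Gamma/2)$ summands. Put $Y'=F+Z_1$ and $Y=F+Z$.

**Lemma A.5.** $E\big|E[V^*-V_n\mid X,Y']\big|^2+E\big|E[D^*-D_n\mid X,Y']\big|^2\le C\eta^2$.

*Proof.* Each matrix is a sum over $a,b$ of
$$\sum_i\Big(\frac{K_i}M-\frac1n\Big)c_i\,\Pi_i^{ab}+\sum_i\Big(\frac{K_i}M-\frac1n\Big)c_i\,\Sigma^{ab},\qquad c_i=\psi_i^{ab}(t_i).$$
By (4), the second sum has $L^2$ norm at most $C\rho$.

Let $p_i=P(J_1=i\mid X,Y')$. By exchangeability, $p_i=E[K_i/M\mid X,Y']$. On $G_0$, part (c) bounds the squared norm of the conditional expectation of the first sum by
$$C\Big(1+\frac{d^2}n\Big)\cdot\frac1n\sum_ic_i^2(np_i-1)^2.$$
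By tameness we may ignore $G_0^c$. It thus suffices to prove
$$E\,\frac1n\sum_ic_i^2(np_i-1)^2\le C\rho^2.\tag{14}$$

The variable $np_i\in[0,n]$ is the likelihood ratio of $\mathcal L(Y'\mid X,J_1=i)$ to $\mathcal L(Y'\mid X)$. Let $\chi(t)=(t-1)^2$ on $[0,n]$, continued along its tangent for $t>n$. This function is convex, and $\chi(t)\le\min\{(t-1)^2,1+2nt\}$. The quantity $E^*(np_i-1)^2$ is the divergence generated by $\chi$ between the two laws.

These laws are mixtures over $(J_1,\dots,J_M)$ of $N(F(K-e_{J_1}+e_i),\Gamma/2)$ and of $N(F(K),\Gamma/2)$, respectively. Let $J'$ be an independent uniform index and $K'=K-e_{J_1}+e_{J'}$. Joint convexity of the divergence, with the formula for the chi-square divergence between Gaussian laws, bounds the left side of (14) by
$$E\Big[c_{J'}^2\min\big\{e^{C|F(K')-F(K)|^2}-1,\ 3n\big\}\Big].\tag{15}$$

The triples $(X,K',J')$ and $(X,K,J_1)$ have the same law, and $K'-e_{J'}=K-e_{J_1}$. Outside a negligible event, $G$ holds for both $K$ and $K'$. Lemma A.3 then gives
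$$|F(K')-F(K)|\le(\omega_{J_1}+\omega'_{J'})\rho\le1,$$
where $\omega'$ is computed from $K'$. The variables $c_{J'}$, $\omega_{J_1}$ and $\omega'_{J'}$ have bounded moments of each order; for example, $E\omega_{J_1}=M^{-1}\sum_iE[K_i\omega_i]\le C$. So (15) is at most $C\rho^2$. ∎

#### Gaussian approximation of the smoothed bootstrap law

On $G_0$, put $S_n=V_n^{-1}D_nV_n^{-1}$ and $\gamma_n=N(E^*F,\Gamma+S_n)$. Let $p$ be the density of $Y$ given $X$.

**Proposition A.6.** $E[1_{G_0}\mathrm{KL}(p,\gamma_n)]\le C\eta^2$.

*Proof.* Let $\phi(X,\cdot)$ be a bounded measurable vector field that vanishes off $G_0$. We suppress $X$ from the notation and write $\|\phi\|_2^2=E|\phi(Y)|^2$. The vector $Y-\xi_{J_j}$ does not depend on $J_j$, so (8) gives
$$E\sum_iK_iu_i^\top\phi(Y-\xi_i)=0.$$

Put $\zeta=2\Gamma^{-1}Z_2$ and $\mathcal E_i=\exp(-\xi_i^\top\zeta-\xi_i^\top\Gamma^{-1}\xi_i)$. Given $(X,K,Z_1)$, the variable $\mathcal E_i$ is the likelihood ratio of the law of $Z_2-\xi_i$ to that of $Z_2$. Restricting to $G$ and changing measure, we obtain for every $s$
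$$\Big|E\Big[1_G\,\phi(Y)^\top\Big\{\sum_iK_iu_i-\tau\zeta+\mathcal R\Big\}\Big]\Big|\le C_sn^{-s}\|\phi\|_\infty,\tag{16}$$
where $\mathcal R=\sum_iK_iu_i(\mathcal E_i-1+\xi_i^\top\zeta)$.

We first show that $\mathcal R=O_2(\eta)$. Given $(X,K)$, the $i$th and $j$th brackets in $\mathcal R$ are centred and have covariance $e^{c_{ij}}-1-c_{ij}$, with $c_{ij}=2\xi_i^\top\Gamma^{-1}\xi_j$. Expanding the exponential gives
$$E[|\mathcal R|^2\mid X,K]=\sum_{l\ge2}\frac{2^l}{l!}\Big|\sum_iK_iu_i\otimes(\Gamma^{-1/2}\xi_i)^{\otimes l}\Big|^2\le\sum_{l\ge2}\frac{C^l}{l!}|T_l|^2,$$
where $T_l=\sum_iK_iu_i\otimes\xi_i^{\otimes l}$. On $G$ we have $|\xi_i|\le1$. For $l\ge3$, (5) and (9) give
$$|T_l|^2\le C\sum_i|\xi_i|^6\le Cn\rho^6\le C\eta^2.$$

For $l=2$, replace $\xi_i$ by $\xi_i-r_i$. By (5) and (9), the squared error is at most $C\sum_i|r_i|^2\le C\eta^2$. Since $\|W^{-1}\|\le C$, it remains to bound, for each $a,b$,
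$$M^{-1}\sum_iK_is_i^as_i^b\,u_i\otimes\Pi_i^{ab}+M^{-1}\Big(\sum_iK_is_i^as_i^b\,u_i\Big)\otimes\Sigma^{ab}.$$
Apply (c) to each coordinate of $u_i$. The first term then has squared norm at most $C(n+d^2)n^{-2}\sum_i\omega_i|u_i|^2\le C\eta^2$. By (5) and (9), the second has squared norm at most $Cd/n$. Thus $\mathcal R=O_2(\eta)$.

Now substitute Lemma A.4 and (10) into (16). The vector $\zeta$ is independent of $(X,K,Z_1)$, and $E|A\zeta|^2\le C|A|^2$ for a fixed matrix $A$. Hence all the $O_2(\eta)$ terms contribute at most $C\eta\|\phi\|_2$. The remaining terms are tame on $G_0$, so $1_G$ may be removed from them. Since $Y=Y'+Z_2$,
$$E[\phi(Y)^\top\Xi V_n^{-1}\zeta]=E\big[\phi(Y)^\top E(\Xi\mid X,Y')V_n^{-1}\zeta\big].$$
By Lemma A.5, this is also at most $C\eta\|\phi\|_2$ in absolute value. We conclude that
$$|E[\phi(Y)^\top\sigma]|\le C\eta\|\phi\|_2+C_sn^{-s}\|\phi\|_\infty,\qquad\sigma=1_{G_0}E[V_n(F-E^*F)-D_nV_n^{-1}\zeta\mid X,Y].$$

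The vector $\sigma$ is tame. Choose $s'$ so large that
$$E[|\sigma|^21\{|\sigma|>n^{s'}\}]\le n^{-2s'}E|\sigma|^4\le 1/n.$$
Taking $\phi=\sigma1\{|\sigma|\le n^{s'}\}$ and $s=s'+1$ gives $E|\sigma|^2\le C\eta^2$.

It remains to identify $\sigma$. By the symmetry of $Z_1$ and $Z_2$, and by differentiating the mixture density,
$$E[\zeta\mid X,Y]=\Gamma^{-1}E[Z\mid X,Y]=-\nabla\log p(Y).$$
So $E[F\mid X,Y]=Y+\Gamma\nabla\log p(Y)$. On $G_0$, therefore,
$$V_n^{-1}\sigma=Y-E^*F+(\Gamma+S_n)\nabla\log p(Y)=(\Gamma+S_n)\nabla\log(p/\gamma_n)(Y).$$
The Gaussian logarithmic Sobolev inequality
$$\mathrm{KL}(p,\gamma_n)\le\tfrac12\|\Gamma+S_n\|\int p\,|\nabla\log(p/\gamma_n)|^2$$
completes the proof. ∎

#### A single bootstrap replicate

**Lemma A.7.** *Let $\mu_K$ be the mean of $q_K$. Then*
$$E\,H^2\big(q_K,N(m,\Gamma/M)\big)+M\,E|\mu_K-m|^2\le C\eta^2.$$

*Proof.* *Setting (II).* Let $q$ be a product law for $\theta$, with mean $\mu$ and covariance $\Sigma_q$. After optimizing over the latent factors, the variational objective is
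$$\sum_iK_i\{f_i(x_i^\top\mu)+\tfrac12\operatorname{tr}(x_i^\top\Sigma_qx_i)\}+\mathrm{KL}(q,N(0,\Lambda^{-1})).$$
Its minimizer is $q_K=N(m,\operatorname{diag}(\Lambda+\sum_iK_ix_ix_i^\top)^{-1})$. On $G$, the precision divided by $M$ has diagonal entries in $[c,C]$. By (4), it equals $\Gamma^{-1}+O_2(\rho)$. The formula for the KL divergence between Gaussian laws gives the claim.

*Setting (I).* Let $e^{-\Psi}$ be the bootstrap posterior density of $h=\sqrt M(\theta-m)$, and let $q$ be the law of $h$ under $q_K$. The function $\Psi$ is $C^2$ and strongly convex, and it grows at most quadratically. By [14, Theorem 1.1], the mean-field minimizer $q$ is then unique and log-concave, with factors $q_j(t)\propto\exp(-E_q[\Psi(h)\mid h_j=t])$. Integration by parts gives
$$E_q[h^\top\nabla\Psi(h)]=d.\tag{17}$$
Together with $\nabla^2\Psi\succeq I/(LM)$, this shows that $E_q|h|^2$ is tame. We may therefore fix $(X,K)$ in $G$. Expectations over $Z$ are written $E_Z$.

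By the definitions of $\bar f_i$ and $m$,
$$E_Z\nabla\Psi(Z)=0,\qquad E_Z\nabla^2\Psi(Z)=W.$$
By (d) and (e), $\nabla^2\Psi\preceq CI$ everywhere, and $\nabla^2\Psi\succeq cI$ on $|h|\le R_n:=\frac12\sqrt M\,n^{-1/10}$. Note that $R_n/\sqrt d\ge cn^{1/15}$. It follows that $|\nabla\Psi(0)|\le C\sqrt d$ and
$$h^\top\nabla\Psi(h)\ge|h|\{c\min(|h|,R_n)-C\sqrt d\}\ge\sqrt d\,|h|-Cd.$$
By (17), $E_q|h|\le C\sqrt d$. Borell's moment inequality for log-concave laws then gives
$$E_q|h|^l\le C_ld^{l/2}\quad\text{for every }l.\tag{18}$$

Put $\ell_j(t)=E_Z[\partial_j\Psi(Z)\mid Z_j=t]-V_{jj}t$ and $\epsilon^2=\sum_jE_Z\ell_j(Z_j)^2$. Then $E_Z\ell_j=0$ and $E_Z\ell_j'=W_{jj}-V_{jj}$. Also $|\ell_j''|\le CM^{-3/2}\sum_iK_i|x_i^\top e_j|^3$. Two applications of the Gaussian Poincaré inequality give
$$\epsilon^2\le C|\operatorname{diag}(W-V)|^2+\frac Cn\sum_j\Big(M^{-1}\sum_iK_i|x_i^\top e_j|^3\Big)^2.$$
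By (4), $\operatorname{diag}(V^*-V)=O_2(\rho)$. With Lemma A.2(ii), we obtain $\epsilon=O_2(\eta)$.

Let $T$ be the coordinatewise increasing map that sends $N(0,\Gamma)$ to $q$. Put $v=T(Z)-Z$ and
$$\mathcal J=\sum_jE_Z[T_j'-1-\log T_j']\ge0.$$
Gaussian integration by parts gives $E_Z[V_{jj}Z_jv_j]=E_Z[T_j'-1]$. By a change of variables,
$$\mathrm{KL}(q,N(0,\Gamma))=\tfrac12E_Z[v^\top\Gamma^{-1}v]+\mathcal J.$$
Since $N(0,\Gamma)$ is a product law, optimality of $q$ gives
$$0\ge E_Z[\Psi(Z+v)-\Psi(Z)]-\sum_jE_Z\log T'_j=E_Z[\Psi(Z+v)-\Psi(Z)-v^\top\nabla\Psi(Z)]+\mathcal J+\sum_jE_Z[\ell_jv_j].$$
The first integrand on the right is nonnegative, and it is at least $c|v|^2$ when $|Z|,|T(Z)|\le R_n$. By (18), the complementary event contributes at most $C_ld(\sqrt d/R_n)^l\le1/n$ to $E_Z|v|^2$, for a large fixed $l$. Hence
$$cE_Z|v|^2+\mathcal J\le\epsilon\,(E_Z|v|^2)^{1/2}+C/n.$$
It follows that $E_Z|v|^2+\mathcal J\le C(\epsilon^2+1/n)$. This bounds both the KL divergence and $M|\mu_K-m|^2=|E_Zv|^2$. ∎

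#### Completion of the proof

By Lemma A.7, joint convexity of $H^2$ and Proposition A.6,
$$E\big[1_{G_0}H^2\big(\mathcal L(\sqrt M(\vartheta-\theta_0)\mid X),\gamma_n\big)\big]\le C\eta^2.\tag{19}$$
Lemma A.7 also gives $E|\sqrt M(\bar\theta-\theta_0)-E^*F|^2\le C\eta^2$.

The proofs of Lemma A.1 and Lemma A.2(i),(ii) apply with $K=(1,\dots,1)$, $M=n$ and $\bar f_i=f_i$, with no need for Poisson counts. In that case $m=\hat\theta$. Intersect $G$ with the corresponding event. Then $\hat V\succeq cI$, the norms $\|\hat V\|$ and $\|\hat D\|$ are bounded, and both $\hat V-V_n$ and $\hat D-D_n$ are $O_2(\eta)$. Applying (4) to the diagonal entries also gives $\hat\Gamma-\Gamma=O_2(\eta)$. Hence $\hat\Omega-(\Gamma+S_n)=O_2(\eta)$.

For covariance matrices with eigenvalues in $[c,C]$,
$$H^2(N(\mu,\Sigma),N(\mu',\Sigma'))\le C(|\mu-\mu'|^2+|\Sigma-\Sigma'|^2).\tag{20}$$
The theorem follows from (19), (20) and the triangle inequality. ∎

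### A.2. Proof of Corollary 3.2

We may assume $d^2\le n$, so that $\eta\le2\rho$. By (4), $S_n-V^{-1}DV^{-1}=O_2(d/\sqrt n)$. In view of (19) and (20), it suffices to show that
$$E^*F=\sqrt{M/n}\,\Delta_n+O_2(d/\sqrt n).$$

We bound the terms of $c_n$ in (13). On $G$, part (a) gives $|\beta_0|^2\le C\sum_i|\lambda_i|^2\le Cn\rho^4=Cd^2/n$. Taylor's formula and the second inequality in (c), with $A=\delta\delta^\top$, give
$$|R(m)|^2\le C\sum_i|x_i^\top\delta|^4+Cn\rho^4\le Cn(|\delta|^4+\rho^4).$$
By (3), $|g(\theta_0)-n^{-1}\sum_ix_i\varepsilon_i|\le C\rho^2$. Therefore
$$E^*F=\sqrt{M/n}\,V_n^{-1}V\Delta_n+O_2(d/\sqrt n).$$

For unit $u$, the variables $u^\top x_i\nabla^2f_i(t_i)x_i^\top u$ are uniformly sub-exponential. Bernstein's inequality on a net shows that $\|V_n-V\|$ has $L^4$ norm at most $C\rho$. By (4), $\Delta_n$ has $L^4$ norm at most $C\sqrt d$. Replacing $V_n^{-1}V$ by $I$ thus costs $O_2(d/\sqrt n)$. ∎

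### A.3. Proof of Theorem 3.3

**Reduction to a test of symmetry.** Given $X$, draw $\vartheta^1,\vartheta^2,\vartheta^3$ independently from $Q^{\rm bvB}$, using count vectors $K^1,K^2,K^3$. In this proof, put
$$Y=\sqrt n\sum_{l=1}^3\alpha_l\vartheta^l,\qquad(\alpha_1,\alpha_2,\alpha_3)=(2,-1,-1).$$
Let $p$ and $\check p$ be the densities of $Y$ and $-Y$ given $X$. The same combination of draws from any Gaussian law is symmetric about zero. Hence
$$H(p,\check p)\le2\sqrt3\,\inf_\gamma H(Q^{\rm bvB},\gamma).$$
If $T(X,Y)$ is odd in $Y$, Cauchy–Schwarz gives
$$2|E^*T|=\Big|\int T(p-\check p)\Big|\le2H(p,\check p)(E^*T^2)^{1/2}.$$
A second application, over $X$, gives
$$E\inf_\gamma H^2(Q^{\rm bvB},\gamma)\ge\frac{(ET)^2}{12\,ET^2}.\tag{21}$$

**Structure of $Y$.** Let $\mathcal G$ be the $\sigma$-field generated by the $x_i$ and the three count vectors. Put
$$A_l=n^{-1}\Big(I+\sum_iK_i^lx_ix_i^\top\Big),\qquad N_{ll'}=n^{-1}\sum_iK_i^lK_i^{l'}x_ix_i^\top.$$
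The mean-field approximation of a Gaussian law keeps its mean and the diagonal of its precision. Thus
$$Y=\sum_ib_iy_i+Z',\qquad b_i=n^{-1/2}\sum_l\alpha_lK_i^lA_l^{-1}x_i.$$
Given $\mathcal G$, the vector $Z'$ has law $N(0,\sum_l\alpha_l^2\operatorname{diag}(A_l)^{-1})$ and is independent of the $y_i$. Under both laws, the $y_i$ are conditionally independent with mean zero and variance one.

Consider the matrices $A_l-I$ and $N_{ll'}-(1+1\{l=l'\})I$. As in Lemma A.1(b), pass to Poisson counts, truncate, and apply the matrix and scalar Bernstein inequalities. Outside a negligible $\mathcal G$-measurable event, these matrices have operator norm at most $\rho\log^Cn$ and absolute trace at most $dn^{-1/2}\log^Cn$. Choose $C_0$ so that $\rho\log^Cn\to0$ throughout the stated range. Our statistics will be tame, so we may ignore the exceptional event. Then
$$\Sigma_Y:=\operatorname{Cov}(Y\mid\mathcal G)=\sum_{l,l'}\alpha_l\alpha_{l'}A_l^{-1}N_{ll'}A_{l'}^{-1}+\sum_l\alpha_l^2\operatorname{diag}(A_l)^{-1}=12I+o(1)\tag{22}$$
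in operator norm.

Put $\kappa_i=\sum_l\alpha_lK_i^l$ and $\bar K_i=\sum_lK_i^l$. Uniformly in $i$,
$$|b_i-n^{-1/2}\kappa_ix_i|\le o(1)\,n^{-1/2}\bar K_i|x_i|,\qquad E\kappa_i^3=6E(K_1-1)^3\to6.\tag{23}$$

**Part 1.** Let $\tau_i=x_i^\top Y/|x_i|$, let $h_3(y)=y^3-3y$, and take
$$T=n^{-1/2}\sum_ih_3(y_i)\sin\tau_i.$$
Given $\mathcal G$, the variable $\tau_i$ is centred Gaussian with variance $12+o(1)$. The coefficient of $y_j$ in $\tau_i$ is $b_{ij}=x_i^\top b_j/|x_i|$. Three Gaussian integrations by parts give
$$E[h_3(y_i)\sin\tau_i\mid\mathcal G]=-b_{ii}^3E[\cos\tau_i\mid\mathcal G]=-b_{ii}^3e^{-6+o(1)}.$$
By (23), $ET=-(6e^{-6}+o(1))\,n^{-1}E|x_1|^3$. Hence $(ET)^2\ge cd^3/n^2$.

For $i\ne j$, integrate by parts three times in each of $y_i$ and $y_j$. Since $|b_{ij}|\le|b_j|$,
$$\big|E[h_3(y_i)h_3(y_j)\sin\tau_i\sin\tau_j\mid\mathcal G]\big|\le64|b_i|^3|b_j|^3.$$
Each diagonal term is at most $Eh_3(y_i)^2=6$. By (23), $ET^2\le6+Cn\rho^6=6+Cd^3/n^2$. Part 1 now follows from (21).

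**Part 2.** Take $T=d^{-1/2}(e_1^\top Y)(|Y|^2-12d)$. Under $P^{(2)}$, we have $E[y_i^3\mid\mathcal G]=2\operatorname{sign}(e_1^\top x_i)$. Therefore
$$E[T\mid\mathcal G]=2d^{-1/2}\sum_i\operatorname{sign}(e_1^\top x_i)\,(e_1^\top b_i)\,|b_i|^2.$$
We also have
$$\sum_i(e_1^\top b_i-n^{-1/2}\kappa_ie_1^\top x_i)^2\le C\sum_l\|N_{ll}\|\,\|A_l^{-1}-I\|^2=o(1).$$
By Cauchy–Schwarz, replacing $e_1^\top b_i$ with $n^{-1/2}\kappa_ie_1^\top x_i$ changes $ET$ by $o(1)d^{-1/2}(n\rho^4)^{1/2}=o(\rho)$. Using (23),
$$ET=(12+o(1))(dn)^{-1/2}E[|e_1^\top x_1|\,|x_1|^2]+o(\rho)\ge c\rho.$$

Expand (22) to first order in the matrices $A_l-I$ and $N_{ll'}-(1+1\{l=l'\})I$. Since $d\le\sqrt n$,
$$|\operatorname{tr}\Sigma_Y-12d|\le(dn^{-1/2}+d\rho^2)\log^Cn\le\sqrt d.$$
We now use Whittle's inequalities [22]. If $\varsigma$ has independent centred coordinates with bounded eighth moments, then $E(a^\top\varsigma)^4\le C|a|^4$ and $E|\varsigma^\top A\varsigma-E\varsigma^\top A\varsigma|^4\le C|A|^4$. Given $\mathcal G$, they yield
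$$E[(e_1^\top Y)^4\mid\mathcal G]\le C,\qquad E[(|Y|^2-\operatorname{tr}\Sigma_Y)^4\mid\mathcal G]\le C|\Sigma_Y|^4\le Cd^2.$$
Hence $ET^2\le C$, and (21) proves part 2.

**Part 3.** Here $V=D=\Gamma=I$. The $L^4$ norms of $\|V_n-I\|$ and of $|V_n-I|+|D_n-I|$ are at most $C\rho$ and $Cd/\sqrt n$, respectively. Their product is at most $C\eta$. Expanding $S_n$ therefore gives
$$S_n-I=\Upsilon+O_2(\eta),\qquad\Upsilon=n^{-1}\sum_i\{(y_i^2-2)x_ix_i^\top+I\}.$$
The off-diagonal entries give $E|\Upsilon|^2\ge3d(d-1)/n$, and (4) gives $E|\Upsilon|^4\le Cd^4/n^2$. Since $\eta\to0$, the Paley–Zygmund inequality shows that $|S_n-I|$ is bounded away from zero with probability bounded away from zero.

Let $\lambda_j$ be the eigenvalues of $(I+S_n)/2$, which lie in $[1/2,C]$ on $G_0$. The Hellinger affinity between $\gamma_n$ and any Gaussian law with covariance $2I$ is at most
$$\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}\le\exp(-c|S_n-I|^2).$$
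Together with (19), this proves part 3. ∎

### A.4. Proof of Theorem 3.4

Let $\varphi_K$ be the density of $N(Am(K),A\hat\Gamma A^\top/M)$. Put $p=E^*\varphi_K$ and $\bar\varphi=B^{-1}\sum_l\varphi_{K^l}$. Let $\gamma$ be the density of $N(A\bar\theta,A\hat\Omega A^\top/M)$. Lemma A.7, the estimate $\hat\Gamma-\Gamma=O_2(\eta)$ and Theorem 3.1 give
$$E\,\mathrm{TV}(p,\gamma)\to0,\qquad E|\mathcal T_B-\mathrm{TV}(\bar\varphi,p)|\to0,$$
uniformly in $B$.

Draw $K$, then draw $U\sim\varphi_K$, and put $\imath=\log\{\varphi_K(U)/p(U)\}$. Given $X$, the vector $U$ has density $p$. Hence $\log\{p(U)/\gamma(U)\}\to0$ in probability. Moreover,
$$\log\{\varphi_K(U)/\gamma(U)\}=\mathcal I+\tfrac12(\chi_1-\chi_2),$$
where $\chi_1$ and $\chi_2$ are the quadratic forms in the exponents of $\gamma(U)$ and $\varphi_K(U)$. The variable $\chi_2$ has the $\chi^2_r$ law, and the law of $\chi_1$ is within $o(1)$ of it in total variation. Thus
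$$\imath=\mathcal I+O_P(\sqrt r).\tag{24}$$

Fix $s>0$. Split each $\varphi_K$ according to whether $\varphi_K\le Be^{-s}p$. At each point, the average of the $B$ lower parts has conditional variance at most $e^{-s}p^2$. Each upper part has expected mass $P(\imath>\log B-s)$. Therefore
$$E\,\mathrm{TV}(\bar\varphi,p)\le\tfrac12e^{-s/2}+P(\imath>\log B-s).$$

Conversely, the set $\bigcup_l\{\varphi_{K^l}>Be^sp\}$ has $p$-measure at most $e^{-s}$. Its expected $\bar\varphi$-measure is at least $P(\imath>\log B+s)$. Therefore
$$E\,\mathrm{TV}(\bar\varphi,p)\ge P(\imath>\log B+s)-e^{-s}.$$
Apply (24), let $n\to\infty$, and then let $s\to\infty$. ∎
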